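\documentclass[12pt,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{The Minimal-cut Mechanism in Max-Flows:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimal-cut mechanism of Huang, Mei, Yang and Cao divides the max-flow value of an acyclic $s$-$t$ network among edge owners who may under-report their capacities. Their main theorem says that it has five properties: DSIC (truthfulness), SIR (strong individual rationality), SP and MP (no gain from splitting or merging parallel edges), and CM (raising a capacity hurts no other player, provided the max-flow value rises throughout the increase). We give a shorter proof. The payoff from each cut is a product of two factors divided by the capacity of the cut, and one elementary inequality gives DSIC when applied to the first factor and CM when applied to the second. The classification of edge pairs behind the original proof of CM is not needed.
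\end{abstract}

\section{Introduction}

In a max-flow game, the edges of a network belong to different players, who earn one unit of revenue for each unit of flow that they jointly carry from the source to the sink. If only its owner knows the capacity of an edge, the revenue has to be divided on the basis of reports. A player may then try to gain by hiding capacity, by presenting one edge as two, or by merging with a parallel edge.

\citet{HMYC} designed a rule that resists all three manipulations, the minimal-cut (MC) mechanism. Their main theorem establishes five properties of it. Most of the proof is spent on cross monotonicity, which is deduced from a second theorem. That theorem sorts pairs of edges into independent pairs, inclusive pairs and the rest, and treats the last class in two subcases. This paper gives a direct proof.

\subsection{Main results}

We prove that the MC mechanism is DSIC, SIR, SP, MP and CM, in the same model and with no added assumption (Theorem~\ref{thm:main}). The proof needs no auxiliary lemma, and the only result it cites is the max-flow min-cut theorem.

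The idea is that, up to a constant, a minimal cut $M$ pays its member $j$ the amount
\[
\frac{c_j\,F}{c(M)},
\]
where $c_j$ is her report, $F$ is the max-flow value and $c(M)$ is the capacity of the cut. Both $c_j$ and $F$ are at most $c(M)$. So the payment cannot fall if one factor rises at least as much as $c(M)$ and the other does not fall. For the factor $c_j$ this is DSIC, and for the factor $F$ it is CM. Table~\ref{tab} compares the two proofs.

As in the original analysis, CM concerns capacity increases throughout which the max-flow value rises. Example~\ref{ex} shows that it is not enough for the value to be larger at the end than at the start. Although we no longer need the second theorem of \citet{HMYC}, we also recover it from one sign computation (Theorem~\ref{thm:cross}).

\begin{table}[ht]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:main}}\label{tab}
\begin{tabular}{lll}
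\toprule
 & \citet{HMYC} & This paper\\
\midrule
DSIC & a separate monotonicity argument & inequality \eqref{eq:key} with $u=c_j$\\
CM & a second theorem: three cases, two subcases & inequality \eqref{eq:key} with $u=F$\\
SIR & every edge is in a minimal cut (asserted) & the same fact, proved\\
SP, MP & invariance of the minimal cuts (asserted) & the same fact, proved\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Literature review}

Max-flow games go back to \citet{KZ}, who showed that their cores are nonempty. Later work has studied the nucleolus \citep{DFS}, games with public edges \citep{LXF}, and convexity \citep{XZF}, in each case with known capacities. \citet{AT} considered private capacities, with a different payoff model.

The closest work is \citet{HMYC}, and we know of no other proof of their theorem. The mechanism and both theorems below are theirs, and our arguments for SIR, SP and MP follow their outline. The inequality $F/c(M)\le(F+\delta)/(c(M)+\delta)$ also occurs in their paper, within case (iii)(a) of their Theorem~2. What we add is that it settles CM for all pairs of edges at once, and that exchanging the two factors settles DSIC. Our way of placing an edge in a minimal cut is a standard argument from the theory of blocking systems \citep{EF}. The dependence of the max-flow value on a single capacity was described by \citet{Sh}.

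\section{Preliminaries}

\subsection{Model}

\paragraph{Max-flow problem.}
Let $G=(V,E)$ be a finite acyclic digraph with source $s$ and sink $t$, in which every edge lies on an $s$-$t$ path. Parallel edges are allowed. A \emph{cut} is a set of edges that meets every $s$-$t$ path, and it is \emph{minimal} if no proper subset is a cut. For $c\in\mathbb R_+^E$ and $W\subseteq E$, write $c(W)=\sum_{i\in W}c_i$. The max-flow min-cut theorem \citep{FF} states that the max-flow value is the least capacity $c(W)$ of a cut $W$.

Fix all capacities except $c_i=x$. Minimizing separately over the cuts that contain $i$ and those that do not, we see that the max-flow value has the form
\begin{equation}\label{eq:shape}
F_i(x)=\min\{A+x,\,B\},\qquad A=F_i(0)\le B\le\infty .
\end{equation}
It rises with slope $1$ up to the \emph{critical value} $x^*(i)=B-A$, and is constant afterwards.

\paragraph{Mechanism design.}
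Each edge is a player, who reports a capacity no larger than her true one. From now on $c$ is the vector of reports. A report may be zero, in which case the edge stays in the graph. Let $v(S)$ be the max-flow value under $c$ when only the edges of $S\subseteq E$ are used. A \emph{mechanism} $\phi$ divides $v(E)$ into payoffs $\phi_i(c)$.

\subsection{Desirable properties}

\begin{itemize}
\item[-] \textbf{Dominant Strategy Incentive Compatibility (DSIC):} Whatever the others report, no player gains by under-reporting. That is, $\phi_i(c)$ is nondecreasing in $c_i$.
\item[-] \textbf{Strong Individual Rationality (SIR):} We have $\phi_j(c)\ge v(\{j\})$ for all $j$, and $\phi_j(c)>0$ whenever $v(S)>v(S\setminus\{j\})$ for some $S$. (If all reports are positive, the latter condition holds for every $j$: take an $s$-$t$ path through $j$ as $S$.)
\item[-] \textbf{Split-Proofness (SP):} If an edge is replaced by two parallel edges with the same total report, the two together receive at most what it received.
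\item[-] \textbf{Merge-Proofness (MP):} If two parallel edges are replaced by one edge with the same total report, it receives at most what the two together received.
\item[-] \textbf{Cross Monotonicity (CM):} If $c_i$ is raised to $c_i+\delta$ and the max-flow value is strictly increasing throughout this change, then no $\phi_j$ with $j\ne i$ falls.
\end{itemize}

By \eqref{eq:shape}, the hypothesis of CM means that the max-flow value rises by exactly $\delta$, or equivalently that $c_i+\delta\le x^*(i)$. The formal definition in \citet{HMYC} leaves this range implicit. They specify it in the discussion after their Theorem~2, and it is the range that their proof covers.

\section{The Minimal-cut Mechanism}

\subsection{Definition}

Call an edge \emph{direct} if it goes from $s$ to $t$.

\begin{definition}[MC mechanism; \citealp{HMYC}]
A direct edge is paid its report. Delete the direct edges, and let $F$ be the max-flow value and $\mathbf M$ the set of minimal cuts of what remains. Each remaining edge $j$ is paid
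\begin{equation}\label{eq:mc}
MC_j(c)=\frac1{|\mathbf M|}\sum_{M\in\mathbf M:\ j\in M}\frac{c_j\,F}{c(M)},
\end{equation}
where a term with $c(M)=0$ counts as $0$.
\end{definition}

The terms belonging to any one cut add up to $F$, so the payoffs add up to $v(E)$. The family $\mathbf M$ does not depend on the reports.

\subsection{Main properties}

\begin{theorem}[\citealp{HMYC}]\label{thm:main}
The MC mechanism satisfies DSIC, SIR, SP, MP and CM.
\end{theorem}

\begin{proof}
A direct edge adds exactly its report to the value of any coalition, is paid that report, and affects no other payoff. It therefore plays no part in a violation of any of the five properties, and we may assume that there are no direct edges.

\medskip\noindent\textbf{DSIC \& CM:}
Raise $c_i$ by $\delta>0$, and consider a term $c_jF/c(M)$ of \eqref{eq:mc} with $c(M)>0$. Neither of the factors $c_j$ and $F$ falls, and one of them rises by $\delta$: the factor $c_j$ in the case of DSIC (where $j=i$), and the factor $F$ in the case of CM. Let $u$ be the old value of that factor and $w$ the old value of the other. Then $u\le c(M)$, because $M$ contains $j$ and is a cut. The denominator rises by at most $\delta$, so the new term is at least
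\begin{equation}\label{eq:key}
\frac{u+\delta}{c(M)+\delta}\,w\ \ge\ \frac{u}{c(M)}\,w ,
\end{equation}
and the right side is the old term. Terms with $c(M)=0$ start at $0$ and cannot fall either.

\medskip\noindent\textbf{SIR:}
Clearly $MC_j\ge0=v(\{j\})$. If $j$ adds value to some coalition, then $c_jF>0$, so it suffices to find a minimal cut containing $j$. Take an $s$-$t$ path $P$ through $j$. The set $(E\setminus P)\cup\{j\}$ is a cut. Any minimal cut inside it meets $P$, and can do so only in $j$.

\medskip\noindent\textbf{SP \& MP:}
Split an edge $j$ into parallel edges $a,b$ with $c_a+c_b=c_j$. Replacing $j$ by $a,b$ in sets of edges preserves inclusion, capacity, and whether a set is a cut. Every minimal cut of the new graph arises in this way, since a cut containing only one of $a,b$ remains a cut without it. Hence the minimal cuts of the two graphs correspond one to one, with equal capacities, and $F$ is unchanged. In \eqref{eq:mc} the reports $c_a$, $c_b$ and $c_j$ thus have the same coefficient, so $MC_a+MC_b=MC_j$. This equality gives both SP and MP.
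\end{proof}

\subsection{More on CM}

Nothing in this subsection is needed for Theorem~\ref{thm:main}. We first show that the range in CM cannot be enlarged to all increases that end with a larger max-flow value.

\begin{example}[Passing the critical value]\label{ex}
Let edges $1$ and $2$ go from $s$ to an intermediate node, and let edge $3$ go from that node to $t$. Take $c_2=1$ and $c_3=3$. The minimal cuts are $\{1,2\}$ and $\{3\}$, and $x^*(1)=2$. When $c_1$ goes from $1$ to $3$, the max-flow value goes from $2$ to $3$, but $MC_2$ drops from $1/2$ to $3/8$.
\end{example}

We next recover the finer description of cross effects in Theorem~2 of \citet{HMYC}. Reports involving a direct edge have no cross effect, and every minimal cut of $G$ contains all the direct edges. So we again work in the graph $G$ with these edges deleted.

\begin{definition}[\citealp{HMYC}]
A pair $(i,j)$ of distinct edges is \emph{independent} if every minimal cut through $j$ avoids $i$. It is \emph{inclusive} if every minimal cut $M$ through $j$ contains $i$, and $M\setminus\{i\}$ has minimum capacity among the cuts of $G\setminus\{i\}$.
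\end{definition}

By the proof of SIR, some minimal cut passes through $j$, so no pair is of both kinds.

\begin{theorem}[\citealp{HMYC}]\label{thm:cross}
Let all reports be positive, and let $i\neq j$ be edges that are not direct. Regard $MC_j$ as a function of $c_i$.
\begin{enumerate}
\item[(i)] On $(0,x^*(i)]$, it is constant if $(i,j)$ is inclusive, and strictly increasing otherwise.
\item[(ii)] On $(x^*(i),\infty)$, it is constant if $(i,j)$ is independent, and strictly decreasing otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
Raise $c_i$ by $\delta>0$ within one of the two intervals, and let $\Delta$ be the resulting rise in $F$. The change in the term $c_jF/c(M)$ has the sign of
\[
\Delta\,c(M)-\delta F\,\mathbf 1_{\{i\in M\}} .
\]
In (i) we have $\Delta=\delta$, so this quantity is nonnegative, and it vanishes exactly when $i\in M$ and $c(M)=F$. Since $F=F_i(0)+c_i$ by \eqref{eq:shape}, the last equality says that $M\setminus\{i\}$ is a minimum cut of $G\setminus\{i\}$. In (ii) we have $\Delta=0$, so the quantity is nonpositive, and it vanishes exactly when $i\notin M$. Summing over the minimal cuts through $j$ proves both parts.
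\end{proof}

\section{Conclusion}

Truthfulness and cross monotonicity of the MC mechanism are two instances of one inequality, and its other three properties follow from two elementary facts about minimal cuts.

The proof also shows how little is required of $\mathbf M$. Any family of cuts will do if it does not depend on the reports, covers the edges, and is carried along when an edge is split. For example, after deleting the direct edges, fix a topological order $s=z_1,\dots,z_n=t$ of the nodes, and keep it when edges split or merge. The $n-1$ sets of edges leaving $\{z_1,\dots,z_k\}$, for $1\le k<n$, form such a family. Using them in \eqref{eq:mc} gives a mechanism with all five properties that needs only one max-flow computation. This mechanism depends on the chosen order and is in general different from the MC mechanism. It does not settle the question of \citet{HMYC} whether the MC payoffs themselves can be computed efficiently.

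\end{document}
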